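# NETWORK DOUBLE AUTOREGRESSION WITHOUT STATIONARITY WHEN NODES OUTNUMBER PERIODS

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit theory for time series on large networks usually rests on stability conditions that give a law of large numbers for the information matrix. This paper treats the network double autoregression on $N$ nodes and $T$ periods without such conditions. We assume that $T=o(N/\log^2N)$, that the volatility coefficients are positive, and that the innovations are i.i.d. from a class of normal scale mixtures containing the normal and $t_5$ laws.

On every sequence of networks, stationary or explosive, the volatility score is asymptotically mixed normal at every parameter value. The full score is mixed normal outside a set of mean parameters of vanishing Lebesgue measure. No exceptional value occurs when the network terms in the mean vanish, or in the first-order model with $T=O(N^c)$, $c<1/3$.

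At the interior parameter values so covered, the usual studentized quasi-maximum likelihood estimators of the slopes are asymptotically standard normal. This requires nondegenerate information and, for the volatility slopes, a condition on the intercept. Nondegeneracy is proved at every parameter value for a class containing all undirected networks of bounded degree, given bounded initial values and $T$ above a fixed constant. Two examples show that the exceptional set cannot be removed in general, and that the result for the volatility score fails when $T$ is proportional to $N$.

## 1 Introduction

Economic and financial series are dependent in both level and volatility, and are often too heavy-tailed or too persistent for a theory based on moments. The double autoregressive (DAR) model of Ling (2004, 2007) lets the same lagged observations drive the conditional mean and variance. Each regressor becomes bounded after division by the volatility, so the quasi-maximum likelihood estimator (QMLE) needs almost no moments of the data.

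For a single series, even stationarity can be dropped. This was shown for ARCH and GARCH models by Jensen and Rahbek (2004) and Francq and Zakoïan (2012, 2013). DAR and random coefficient models were treated by Ling and Li (2008), Berkes et al. (2009) and Chen et al. (2014). Horváth and Trapani (2016) studied panels of random coefficient equations in which each unit is regressed on its own past.

For many interacting series, Zhu et al. (2017) used an observed network to reduce the number of parameters. Zhou et al. (2020) and Pan and Pan (2024) developed stationary network GARCH models. Armillotta and Fokianos (2023) gave a quasi-likelihood theory for growing networks under contraction conditions and assumptions on the limiting information. Li and Wang (2024) introduced the network double autoregression (NDAR) to bring the advantages of the DAR model to high dimensions. They proved asymptotic normality of the QMLE for a fixed network and a strictly stationary process with a fractional moment.

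Stationarity is a demanding assumption on a large network, since one explosive community destroys it. Removing it raises a difficulty that a single explosive series does not have: the information matrix need not settle down. Different regions may grow at different rates, and the path of one hub may enter a fixed share of the likelihood terms. The martingale central limit theorem is then unavailable.

This paper proves that the usual inference survives when nodes outnumber periods. Suppose that the volatility coefficients are positive, the innovations are regular normal scale mixtures, and $T=o(N/\log^2N)$. Theorem 3.1 establishes mixed normality of the score with no condition on the network, the initial values or the growth of the process. It holds at every parameter value for the volatility score, and outside a set of vanishing measure for the full score. Theorem 3.2 transfers this to the QMLE under identification conditions, and Proposition 3.3 gives primitive conditions for them.

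The proof starts from a classical principle: the score is mixed normal if the law of the information is insensitive to local alternatives. See Sweeting (1980), Geyer (2012) and Le Cam and Yang (2000, Chapter 6), where an almost-everywhere version for convergent experiments can also be found. The contribution here is to prove this insensitivity for arbitrary networks, without knowing what the law of the information is. We extend the random coefficient representation used by Ling (2007) and change the dynamics one period at a time, as in Lindeberg's method. The relative effect of one period has a Cauchy-type tail, uniformly in the dimension and the horizon. For the mean parameters, we use the fact that each term of the information is a rational function of degree at most $4T$, whatever the size of the network.

Section 2 gives the model and its linear representation. Section 3 contains the asymptotic results, Section 4 the two examples, and Section 5 the remaining questions. Proofs are in the appendix.

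## 2 Network double autoregression

### 2.1 Model and notation

Each node $i\le N$ follows $n_i\ge1$ other nodes. Put $W_{ij}=1/n_i$ if $i$ follows $j$, and $W_{ij}=0$ otherwise. Let $y_t=(y_{it})_{i\le N}$ and $x_t=(y_{it}^2)_{i\le N}$.

Fix orders $p,q\ge1$, and write $d=p+q$ and $m=\max(p,q)$. Set $(W_k,r_k)=(W,k)$ for $k\le p$ and $(W_k,r_k)=(I,k-p)$ for $p<k\le d$. The regressors are
$$
z_{1it}=\big((W_ky_{t-r_k})_i\big)_{k\le d},\qquad z_{2it}=\big(1,\ ((W_kx_{t-r_k})_i)_{k\le d}\big).
$$
The NDAR$(p,q)$ model is
$$
y_{it}=\mu'z_{1it}+\eta_{it}\sqrt{h_{it}},\qquad h_{it}=\sigma'z_{2it},\qquad 1\le t\le T. \tag{2.1}
$$
Here $\mu=(\alpha',\beta')'$, $\sigma=(\omega,\gamma')'$ and $\gamma=(\phi',\psi')'$. The network coefficients are $\alpha,\phi\in\mathbb R^p$, and the own-lag coefficients are $\beta,\psi\in\mathbb R^q$. Write $\theta=(\mu,\sigma)$ and $n=NT$.

The initial values are arbitrary constants that do not depend on $\theta$. They may change with $N$, as may the network and $T$. Unlabelled sums run over all $n$ pairs $(i,t)$, and $|\cdot|$ is the Euclidean or Frobenius norm.

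**Assumption 1.** The parameter space is $\Theta=\Theta_1\times\Theta_2$, where $\Theta_1=[-\bar b,\bar b]^d$, $\Theta_2=[\underline b,\bar b]^{d+1}$ and $0<\underline b<\bar b$.

**Assumption 2.** The $\eta_{it}$ are i.i.d. copies of $\sqrt\xi\,g$, where $g$ is standard normal and independent of $\xi>0$. Moreover $E\xi=1$, $E\xi^2<\infty$, and $E\xi^{-a_0}<\infty$ for some $a_0>1/2$. Either $\xi\equiv1$, or $\xi$ has a density that is positive and continuous on an open interval and zero outside it.

**Assumption 3.** $N\to\infty$ and $T\log^2N/N\to0$.

Assumption 2 covers the standardized normal, Laplace and logistic laws, and Student laws with more than four degrees of freedom (Andrews and Mallows, 1974). It implies that $\eta$ has a bounded, symmetric, unimodal density and that $\kappa_4=E\eta^4\in[3,\infty)$. Assumption 3 allows $T$ to be fixed.

### 2.2 Linear representation

Let $\ell_{it}\in\mathbb R^{1+dN}$ have coordinates $\sqrt\omega$ and $\sqrt{\gamma_kW_{k,ij}}\,y_{j,t-r_k}$ for $k\le d$, $j\le N$. Then $|\ell_{it}|^2=h_{it}$. Take independent standard normal vectors $\zeta_{it}\in\mathbb R^{1+dN}$ and independent copies $\xi_{it}$ of $\xi$, and consider
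$$
y_{it}=\mu'z_{1it}+\sqrt{\xi_{it}}\;\zeta_{it}'\ell_{it}. \tag{2.2}
$$
Given the past, the variables $g_{it}=\zeta_{it}'\ell_{it}/|\ell_{it}|$ are i.i.d. standard normal. Hence (2.2) realizes (2.1) with $\eta_{it}=\sqrt{\xi_{it}}g_{it}$. Unlike (2.1), it is affine in the lagged observations.

Define the normalized regressors
$$
u_{it}=z_{1it}/\sqrt{h_{it}},\qquad v_{it}=z_{2it}/h_{it}.
$$
The rows of $W_k$ sum to one. Therefore each coordinate of $u_{it}$ is a linear form in the unit vector $\ell_{it}/|\ell_{it}|$, of norm at most $\underline b^{-1/2}$. Each coordinate of $v_{it}$ is a quadratic form in that vector, of operator norm at most $\underline b^{-1}$. Thus $u_{it}$ and $v_{it}$ are bounded Lipschitz functions of $\ell_{it}/|\ell_{it}|$, with constants free of the network and of $\mu$.

## 3 Model estimation

### 3.1 Mixed normality of the score

The standardized scores and their conditional variances are
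$$
S_1=\frac1{\sqrt n}\sum u_{it}\eta_{it},\qquad S_2=\frac{1}{\sqrt{n(\kappa_4-1)}}\sum v_{it}(\eta_{it}^2-1),
$$
$$
\Omega_1=\frac1n\sum u_{it}u_{it}',\qquad \Omega_2=\frac1n\sum v_{it}v_{it}'.
$$
Put $S=(S_1',S_2')'$ and $\Omega=\operatorname{Diag}\{\Omega_1,\Omega_2\}$. Let $Z=(Z_1',Z_2')'$ be standard normal and independent of the data.

When the true parameter is $\theta$, let $D_N(\theta)$ be the bounded Lipschitz distance between the laws of $(S,\Omega)$ and $(\Omega^{1/2}Z,\Omega)$. Let $D_N^{v}(\theta)$ be the distance between the laws of $(S_2,\Omega)$ and $(\Omega_2^{1/2}Z_2,\Omega)$.

**Theorem 3.1.** *Under Assumptions 1–3, the following hold for every sequence of networks and initial values.*

1. $\sup_{\theta\in\Theta}D_N^v(\theta)\to0$.
2. $\sup_{\sigma\in\Theta_2}\int_{\Theta_1}D_N(\mu,\sigma)\,d\mu\to0$.
3. $\sup_{\theta\in\Theta:\,\alpha=0}D_N(\theta)\to0$.
4. *If $p=q=1$ and $T=O(N^c)$ for some $c<1/3$, then $D_N(\theta)\to0$ for every $\theta\in\Theta$.*

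By part 2 and Markov's inequality, for each $\sigma$ the distance $D_N$ tends to zero uniformly outside a set of $\mu$ whose measure tends to zero. Part 3 ensures that the null hypothesis of no network effect in the mean is never exceptional. Convergence of $\Omega$ is neither assumed nor asserted.

### 3.2 Quasi-maximum likelihood estimation

The QMLE $\hat\theta$ is a minimizer over $\Theta$ of
$$
\sum\left\{\log(\sigma'z_{2it})+\frac{(y_{it}-\mu'z_{1it})^2}{\sigma'z_{2it}}\right\}.
$$
Let $J$ be the Schur complement of the first diagonal entry of $\Omega_2$. It is the information on $\gamma$ that remains after $\omega$ is estimated. Let $\hat\Omega_1$ and $\hat J$ be computed at $\hat\theta$, and let $\hat\kappa_4$ be the fourth sample moment of the standardized residuals. Define
$$
t_\mu=\sqrt n\,\hat\Omega_1^{1/2}(\hat\mu-\mu),\qquad t_\gamma=\sqrt{\frac{n}{\hat\kappa_4-1}}\;\hat J^{1/2}(\hat\gamma-\gamma).
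$$
These are the studentizations that one would use in the stationary case.

In an explosive model the intercept cannot be expected to converge at rate $\sqrt n$. The next condition controls its effect on $\hat\gamma$. It is not needed for $\hat\mu$.

**Assumption 4.** One of the following holds.

(a) $n/\sum h_{it}^{-1}=O_p(1)$.

(b) There are constants $\tau_N\ge\log n$ such that $P(\sum h_{it}^{-2}\ge\tau_N^2)\to1$ and $\sum h_{it}^{-1}=o_p(\tau_N\sqrt n)$.

Case (a) holds if a nonvanishing share of the volatilities stay bounded, however fast the others grow. With bounded initial values, case (b) holds as soon as the average of $1/h_{it}$ is $o_p(T^{-1/2})$, because the first period permits $\tau_N\asymp\sqrt N$. This parallels condition A2 of Francq and Zakoïan (2013). The user need not know which case applies.

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold and that the true parameter $\theta=\theta_N$ stays in a compact subset of the interior of $\Theta$.*

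1. *If $\Omega_1^{-1}=O_p(1)$ and $D_N(\theta_N)\to0$, then $t_\mu\to_d\mathcal N(0,I_d)$.*
2. *If $J^{-1}=O_p(1)$, then $\hat\gamma-\gamma=O_p(\sqrt{\log n/n})$. If Assumption 4 also holds, then $t_\gamma\to_d\mathcal N(0,I_d)$.*
3. *If all these conditions hold, then $(t_\mu',t_\gamma')'\to_d\mathcal N(0,I_{2d})$.*

### 3.3 Identification

**Assumption 5.** The initial values are bounded uniformly in $N$, and $T>(d+1)m$. For constants $c_0>0$ and $\bar n$, the network contains vertex-disjoint directed cycles that together cover at least $c_0N$ nodes, each with $n_i\le\bar n$.

The cycles may have any length. In-degrees and the remaining nodes are unrestricted. Every undirected network with degrees at most $\bar n$ qualifies, because a maximal matching gives cycles of length two covering at least $N/(\bar n+1)$ nodes.

**Proposition 3.3.** *Under Assumptions 1–3 and 5, $\Omega_1^{-1}=O_p(1)$ and $J^{-1}=O_p(1)$ along every sequence of parameters in $\Theta$. If in addition $T\to\infty$ and $\theta$ is fixed with $\log\sum_k\gamma_k+E\log\eta^2>0$, then Assumption 4(b) holds.*

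Under Assumptions 1–3 and 5, Wald inference on $\mu$ is therefore asymptotically correct outside a parameter set of vanishing measure, with no condition on the dynamics. The test of $\alpha=0$ has the correct asymptotic level at every interior null point. Inference on $\gamma$ is correct at every interior point that satisfies Assumption 4.

## 4 Examples

Both examples have normal innovations, and $\Theta$ is taken to contain the stated parameter.

**Example 1** (An exceptional parameter). Take the complete network, zero initial values, $(p,q)=(2,1)$ and $N=T^3$. Let $(\alpha_1,\alpha_2,\beta_1)=(2,-1,0)$ and $\omega=1$, and let $\sum_k\gamma_k$ be a sufficiently small constant.

**Example 2** ($T$ proportional to $N$). Split the nodes into groups $G_0,G_+,G_-$ of equal even size. Each node of $G_0$ follows the rest of $G_0$. Each node of $G_\pm$ follows all of $G_0\cup G_\mp$. Take $p=q=1$ and
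$$
(\alpha,\beta,\omega,\phi,\psi)=(-\tfrac23,\tfrac23,1,\tfrac12,\tfrac1{18}).
$$
Let $T=\lfloor\kappa N\rfloor$, where $\kappa>0$ is a sufficiently small constant. The initial values are $\pm N$ on the two halves of $G_0$, and $\pm\sqrt\kappa N$ on $G_\pm$.

**Proposition 4.1.** *In Example 1, $D_N(\theta)\not\to0$. In Example 2, $D_N^v(\theta)\not\to0$.*

Thus the integral in part 2 of Theorem 3.1 cannot be replaced by a supremum. The range of $T$ in part 1 is optimal up to the factor $\log^2N$.

## 5 Discussion

For the innovation laws considered here, a wide cross-section can take the place of stationarity in the NDAR model. A local change of the parameter has size $(NT)^{-1/2}$, and the proofs show that its effect on the information typically grows only about linearly in $T$, even when the observations grow exponentially. This is the source of the ratio $T/N$.

Several questions remain. First, the linear representation needs a normal scale mixture, so skewed innovations are not covered. Second, we do not know whether part 2 of Theorem 3.1 extends to $T\gtrsim N$, the range of the stock data in Li and Wang (2024), or whether part 4 extends beyond $c=1/3$. Finally, Assumption 4 can fail when most volatilities stay near a common level that diverges slowly. For that case we have proved a rate for $\hat\gamma$, but not its normality.

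## Appendix

Write $\epsilon=n^{-1/2}$. Constants $c,C>0$ may change from line to line, and never depend on $N$, $T$ or the network. Martingales indexed by $(i,t)$ are ordered first by $t$ and then by $i$.

### Proof of Theorem 3.1

Three lemmas precede the proof.

**Lemma A1.** *Let $g$ be a standard normal vector, and let $Y=Y_0+Xg$ with $Y_0$ and $X$ fixed and $|X|=\varrho>0$. Then, for $\delta,x>0$:*

1. $P(|Y|\le\delta\varrho)\le4\delta$.
2. *$P(|X_1g|>x|Y|)\le20/x$ for every matrix $X_1$ with $|X_1|\le\varrho$.*

*Proof.* Take $\varrho=1$ and put $w=\exp\{-|Y|^2/(2\delta^2)\}$. The density of $g$ multiplied by $w$ is proportional to a normal density with covariance $(I+\delta^{-2}X'X)^{-1}\preceq I$ and some mean $\bar g$. Completing the square gives
$$
Ew\le\det(I+\delta^{-2}X'X)^{-1/2}e^{-|\bar g|^2/2}\le\delta e^{-|\bar g|^2/2}.
$$
Hence $E\{(1+|X_1g|^2)w\}\le\delta(2+|\bar g|^2)e^{-|\bar g|^2/2}\le2\delta$, and so
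$$
E\{(1+|X_1g|^2)\mathbf 1(|Y|\le\delta)\}\le4\delta.
$$
This proves part 1. The probability in part 2 is at most
$$
P(|Y|\le1/x)+\sum_{k\ge0}P(|X_1g|>2^k,\ |Y|\le2^{k+1}/x)\le\frac4x+\sum_{k\ge0}\frac{8\cdot2^{-k}}x=\frac{20}x.\qquad\square
$$

Next we set up the replacement scheme. Suppose that $\tilde y$ has the given initial values and satisfies (2.2) with a mean parameter $\mu^*\in\mathbb R^d$ and an extra term $\epsilon\Delta_{it}$. Here $\Delta_{it}$ is a function of the variables $(\xi,\zeta)$ up to time $t$. Let $y^s$ agree with $\tilde y$ up to time $s$, and follow (2.2) with parameter $\mu^*$ afterwards. Thus $y^T=\tilde y$, and $y^0$ is unperturbed.

Fix $i$ and $1\le s<t\le T$. Let $Y$ be the vector $\ell_{it}$ computed from $y^{s-1}$. Since (2.2) is affine,
$$
\ell_{it}(y^s)=Y+\epsilon U\Delta_s,\qquad Y=Y_0+\sum_jU_j\sqrt{\xi_{js}h_{js}}\;g_{js}. \tag{A1}
$$
The matrix $U$, with columns $U_j$, depends only on $(\xi,\zeta)$ at times after $s$. The vector $Y_0$ and the $h_{js}$ are measurable with respect to the $\sigma$-field $\mathcal H$ generated by $(\xi,\zeta)$ at times other than $s$. Put
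$$
R=\frac{|U\Delta_s|}{|Y|},\qquad \varrho^2=\sum_j|U_j|^2\xi_{js}h_{js},\qquad \varrho_0^2=\sum_j|U_j|^2h_{js}.
$$
If $\varrho_0=0$ then $R=0$, so this event can be ignored. Jensen's inequality gives
$$
E(\varrho^{-2a_0}\mid\mathcal H)\le\varrho_0^{-2a_0}E\xi^{-a_0}. \tag{A2}
$$
Below, $\Omega(y)$ denotes $\Omega$ computed from the path $y$ with the fixed value of $\sigma$.

**Lemma A2.** *In this scheme,*
$$
E|\Omega(\tilde y)-\Omega(y^0)|\le CT\max_{i,s,t}E\min(1,\epsilon R). \tag{A3}
$$
*Suppose further that $\Delta_{js}=\Delta^\circ_{js}+B_{js}\sqrt{\xi_{js}h_{js}}\,g_{js}$, where $\Delta_s^\circ$ and $B_s$ do not involve $\zeta$ at time $s$. If $|B_{js}|\le C$ and $E(|U\Delta_s^\circ|/\varrho)\le C$ for all indices, then (A3) is $O(\sqrt{T/N}\log n)=o(1)$.*

*Proof.* By (A1), passing from $y^{s-1}$ to $y^s$ moves the unit vector $\ell_{it}/|\ell_{it}|$ by at most $2\min(1,\epsilon R)$. It does not move if $s\ge t$. The Lipschitz property in Section 2.2 and the triangle inequality give (A3).

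Now condition on everything except $\zeta$ at time $s$. Apply part 1 of Lemma A1 to the term $\Delta^\circ$, and part 2 to the term containing $B$. This gives $P(R>x)\le C/x$. Hence $E\min(1,\epsilon R)\le C\epsilon\log n$. $\square$

For $\lambda\in\mathbb R^d$, solve (2.2) at $\mu$ and at $\mu+\epsilon\lambda$ with the same $(\xi,\zeta)$. Let $\mathcal E_N(\theta,\lambda)$ be the expected distance between the two matrices $\Omega$.

**Lemma A3.** *For every sequence $\theta_N\in\Theta$, $D_N^v(\theta_N)\to0$. If $\mathcal E_N(\theta_N,\lambda)\to0$ for every $\lambda\in\mathbb Q^d$, then $D_N(\theta_N)\to0$.*

*Proof.* *Step 1: truncation.* Let $\mathcal I$ be a nondegenerate compact subinterval of the interval in Assumption 2, or $\{1\}$ in the normal case. Define
$$
k(\xi)=\xi\mathbf 1(\xi\in\mathcal I),\qquad \varsigma(\xi)=\{\xi-E(\xi\mid\xi\in\mathcal I)\}\mathbf 1(\xi\in\mathcal I),
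$$
$$
\chi_1=\sqrt{k(\xi)}\,g,\qquad \chi_2=k(\xi)(g^2-1)+\varsigma(\xi).
$$
The $\chi_l$ are centered and uncorrelated. Denote their variances by $\nu_l$, so that $\nu_1=Ek(\xi)$. Put
$$
\bar S=\epsilon\sum(u_{it}'\chi_{1it},\,v_{it}'\chi_{2it})',\qquad \bar\Omega=\operatorname{Diag}\{\nu_1\Omega_1,\nu_2\Omega_2\}.
$$
As $\mathcal I$ exhausts the interval, $\chi_1\to\eta$ and $\chi_2\to\eta^2-1$ in $L^2$. By martingale orthogonality, the blocks of $\bar S$ divided by $\sqrt{\nu_l}$ approach those of $S$ in $L^2$, uniformly in $N$. It suffices to treat $\bar S$ for fixed $\mathcal I$.

*Step 2: change of measure.* Fix $\lambda=(\lambda_1',\lambda_2')'$, and put $a_{it}=\lambda_1'u_{it}$ and $b_{it}=\lambda_2'v_{it}$. Define a law $Q$ for the pairs $(\xi_{it},g_{it})$ driving (2.1) as follows. Given the past, the pairs at time $t$ are independent. The law of $\xi$ is reweighted by $1+\epsilon b\,\varsigma(\xi)$, and
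$$
g\mid\xi\ \sim\ \mathcal N\big(\epsilon a\sqrt{k(\xi)},\ \{1+\epsilon b\,k(\xi)\}^2\big).
$$
The likelihood ratio is $\Lambda=\prod\Lambda_{it}$, where each factor has conditional mean one. Since $a,b,k,\varsigma$ are bounded,
$$
\Lambda_{it}-1=\epsilon(a_{it}\chi_{1it}+b_{it}\chi_{2it})+O(\epsilon^2)
$$
in conditional $L^4$. The remainders are martingale differences, so their sum is $o_p(1)$. The sum $\sum(\Lambda_{it}-1)^2$ differs from its compensator by $o_p(1)$, and $\sum E|\Lambda_{it}-1|^3\to0$. Consequently
$$
E\Lambda^2\le(1+C\epsilon^2)^n\le C,\qquad \log\Lambda=\lambda'\bar S-\tfrac12\lambda'\bar\Omega\lambda+o_p(1). \tag{A4}
$$

*Step 3: the law of $\Omega$ under $Q$.* Obtain a variable $\tilde\xi$ with the reweighted law from $\xi$ by the quantile transform. The two distribution functions agree outside $\mathcal I$ and differ by $O(\epsilon)$ inside it, where the density is bounded below. Thus either $\tilde\xi=\xi$, or both lie in $\mathcal I$ and $|\tilde\xi-\xi|\le C\epsilon$.

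The recursion
$$
\tilde y_{it}=\mu'z_{1it}+\sqrt{\tilde\xi h}\,\Big[\epsilon a\sqrt{k(\tilde\xi)}+\{1+\epsilon b\,k(\tilde\xi)\}g\Big],
$$
with all terms at $(i,t)$ computed from the past of $\tilde y$, generates the path law under $Q$. It fits Lemma A2 with $\mu^*=\mu+\epsilon\nu_1\lambda_1$ and
$$
\Delta^\circ=a\sqrt h\,\{k(\tilde\xi)-\nu_1\},\qquad B=\epsilon^{-1}\Big[\sqrt{\tilde\xi/\xi}\,\{1+\epsilon b\,k(\tilde\xi)\}-1\Big].
$$
The variable $B$ is bounded. Replacing $\tilde\xi$ by $\xi$ in $\Delta^\circ$ changes $U\Delta_s^\circ$ by at most $C\epsilon\sqrt N\varrho_0\le C\varrho_0$. Given $\mathcal H$, what remains is a sum of fixed vectors with independent, bounded, centered coefficients. Symmetrization and the Khintchine–Kahane inequality give
$$
E(|U\Delta_s^\circ|^r\mid\mathcal H)\le C_r\varrho_0^r\quad\text{for every }r\ge1.
$$
Since $2a_0>1$, Hölder's inequality and (A2) yield $E(|U\Delta_s^\circ|/\varrho)\le C$. By Lemma A2, for bounded Lipschitz $f$,
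$$
|E\{\Lambda f(\Omega)\}-Ef(\Omega)|\le o(1)+C\,\mathcal E_N(\theta_N,\nu_1\lambda_1). \tag{A5}
$$

*Step 4: the limit.* The pairs $(\bar S,\bar\Omega)$ are tight. Let $(S^*,\Omega^*)$ be a subsequential limit. If the right side of (A5) tends to zero, then (A4) and uniform integrability give
$$
E(e^{\lambda'S^*}\mid\Omega^*)=e^{\lambda'\Omega^*\lambda/2}\quad\text{a.s.}
$$
This always holds for $\lambda_1=0$, which proves the first assertion. Under the additional hypothesis it holds for a countable dense set of $\lambda$. Then $S^*$ is $\mathcal N(0,\Omega^*)$ given $\Omega^*$, which proves the second. $\square$

**Proof of part 1.** This is the first assertion of Lemma A3.

**Proof of part 2.** For fixed $(\xi,\zeta)$, (2.2) makes $y_{it}$ a polynomial in $\mu$ of degree at most $t$. On any line in $\mathbb R^d$, each entry $f$ of $u_{it}u_{it}'$ or $v_{it}v_{it}'$ is therefore a bounded ratio of polynomials of degree at most $4T$. It has at most $8T$ intervals of monotonicity, so its total variation is at most $CT$. Hence
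$$
\int_{\mathbb R}|f(x+\delta)-f(x)|\,dx\le CT|\delta|.
$$
Average over $(i,t)$, integrate over the lines parallel to $\lambda$ that meet $\Theta_1$, and take expectations. This gives
$$
\int_{\Theta_1}\mathcal E_N((\mu,\sigma),\lambda)\,d\mu\le C|\lambda|T\epsilon=C|\lambda|\sqrt{T/N}.
$$
Let $\sigma_N$ be any sequence. Every subsequence has a further subsequence along which the integrand tends to zero for almost every $\mu$ and all $\lambda\in\mathbb Q^d$. Lemma A3 and dominated convergence finish the proof.

**Proof of part 3.** Use the replacement scheme with $\mu^*=\mu$, where $\tilde y$ is the solution at $\mu+\epsilon\lambda$. Then $\Delta_{js}=\lambda'z_{1js}$ is determined before time $s$, and $\Delta_{js}^2\le Ch_{js}$.

Take signs $\pi_1,\dots,\pi_N$. For all nodes $l$ and times $r>s$, multiply coordinate $(k,j)$ of $\zeta_{lr}$ by $\pi_l\pi_j$. This preserves the law. Because $\alpha=0$, the mean coefficient matrices are diagonal, so every coefficient matrix of (2.2) after time $s$ is conjugated by $\operatorname{Diag}\{\pi\}$. Hence $U_j$ becomes $\pi_jOU_j$, where $O$ is a diagonal sign matrix not depending on $j$. The quantities $\Delta_s$ and $\varrho_0$ are unchanged. Averaging over all signs gives
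$$
E\frac{|U\Delta_s|^2}{\varrho_0^2}=E\frac{\sum_j|U_j|^2\Delta_{js}^2}{\varrho_0^2}\le C.
$$
By (A2), $E(|U\Delta_s|/\varrho)\le C$. Lemmas A2 and A3 now apply.

**Proof of part 4.** By part 3, assume $\alpha\ne0$. Use the same scheme, and write $y$ for $y^{s-1}$. For $r\ge s$,
$$
y_r=Ay_{r-1}+e_r,\qquad A=\alpha W+\beta I,\qquad e_r=G_ry_{r-1}+f_r.
$$
Here $G_r$ is the random coefficient matrix in (2.2), and $f_r$ comes from the intercept coordinates of $\zeta$. Let $U^r$ be the matrix $U$ for an impulse at time $r$. Then $U^r=U^{r+1}(A+G_{r+1})$. Telescoping gives
$$
U^sy_{s-1}=U^{t-1}y_{t-2}+\sum_{r=s}^{t-2}U^{r+1}(G_{r+1}y_{r-1}-e_r), \tag{A6}
$$
and the recursion gives
$$
\alpha U^sWy_{s-1}=U^sy_s-U^se_s-\beta U^sy_{s-1}. \tag{A7}
$$
Call a random vector $X$ *controlled* if $E(|X|/|Y|)^\rho\le C_\rho$ for every $\rho\in(0,1)$.

The first term on the right of (A6) is controlled. Indeed, its squared norm is at most $h_{i,t-1}$, while $|Y|^2\ge\psi y_{i,t-1}^2$ and $\eta$ has a bounded density.

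For the summands, condition on everything except $\zeta$ at times $r$ and $r+1$, and put $w_j=|U_j^{r+1}|^2h_{jr}$. The vectors $U^{r+1}e_r$ and $U^{r+1}G_{r+1}y_{r-1}$ are then centered normal. Their second moments are at most $\sum_jw_j\xi_{jr}$ and $\sum_jw_j\xi_{j,r+1}$, respectively.

Apply part 1 of Lemma A1 to $Y$ at time $r+1$, and use $h_{j,r+1}\ge\psi y_{jr}^2$. Apply it again at time $r$ to the vector $(|U_j^{r+1}|\sqrt{\xi_{j,r+1}}\,y_{jr})_j$. For every $\rho<1$, the conditional expectation of $|Y|^{-\rho}$ is therefore at most
$$
C_\rho\Big(\sum_jw_j\xi_{jr}\xi_{j,r+1}\Big)^{-\rho/2}.
$$
Normal vectors have moments of all orders. By Hölder's inequality, the conditional $\rho$th moment of $|U^{r+1}e_r|/|Y|$ is at most
$$
C_\rho\left(\frac{\sum_jw_j\xi_{jr}}{\sum_jw_j\xi_{jr}\xi_{j,r+1}}\right)^{\rho/2}.
$$
The $w_j$ do not involve $\xi$ at times $r$ or $r+1$, so Jensen's inequality bounds the expectation by $C_\rho E\xi^{-\rho/2}$. The other vector is treated by exchanging $\xi_{jr}$ and $\xi_{j,r+1}$. Both are controlled.

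In (A7), $U^se_s$ is controlled by part 2 of Lemma A1. The difference $Y-U^sy_s$ is a vector of norm $\sqrt\omega\le|Y|$ plus $\sum_{s<r<t}U^rf_r$. The latter is the part of $Y$ that is linear in the later intercept coordinates of $\zeta$, so the same lemma controls it. Thus $U^sy_s$ is controlled.

Since $\Delta_s$ is a fixed linear combination of $Wy_{s-1}$ and $y_{s-1}$, the vector $U\Delta_s$ is a sum of at most $CT$ controlled vectors. Hence $ER^\rho\le C_\rho T$, and (A3) gives
$$
\mathcal E_N(\theta,\lambda)\le C_\rho T^2(NT)^{-\rho/2}.
$$
This tends to zero if $T=O(N^c)$ with $c<1/3$ and $\rho$ is close to one. Lemma A3 completes the proof. $\square$

### Proof of Theorem 3.2

For a candidate $\vartheta=(\mu_*,\sigma_*)\in\Theta$, now put $a_{it}=(\mu_*-\mu)'u_{it}$ and $b_{it}=(\sigma_*-\sigma)'v_{it}$. Then $|a|\le C$ and $c\le1+b\le C$. The next lemma is a uniform version of an inequality of Lai and Wei (1982).

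**Lemma A4.** *Let $e_{it}$ be $\eta_{it}$ or $\eta_{it}^2-1$. Let $f_{it}(\vartheta)$ be predictable and smooth, and suppose that it and its derivatives of each order are uniformly bounded on $\Theta$. Then, uniformly in $\vartheta$,*
$$
\Big|\sum afe\Big|+\Big|\sum bfe\Big|=O_p(\sqrt{\log n})\Big\{1+\sum(a^2+b^2)\Big\}^{1/2}.
$$

*Proof.* Enumerate the pairs $(i,t)$ by $l$. Put $w_l=(u_l',v_l')'$, $V_l=I+\sum_{k\le l}w_kw_k'$ and $M_l=\sum_{k\le l}w_kf_ke_k$. The matrices $V_l$ are predictable and increasing. Hence the conditional expected increment of $M_l'V_l^{-1}M_l$ is at most
$$
Cw_l'V_l^{-1}w_l\le C\log(\det V_l/\det V_{l-1}).
$$
It follows that $E|V_n^{-1/2}M_n(\vartheta)|^2\le C\log n$. The same holds for each derivative in $\vartheta$. Sobolev's inequality on the box $\Theta$ gives the bound with a supremum inside the expectation. The claim follows by the Cauchy–Schwarz inequality. $\square$

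The criterion at $\vartheta$ minus its value at $\theta$ is
$$
\sum\left\{\log(1+b)-\frac b{1+b}+\frac{a^2}{1+b}\right\}-\sum\frac{2a\eta+b(\eta^2-1)}{1+b}.
$$
The first sum is at least $c\sum(a^2+b^2)$. At $\vartheta=\hat\theta$, Lemma A4 therefore gives
$$
\sum(\hat a^2+\hat b^2)=O_p(\log n). \tag{A8}
$$
In particular $\hat\Omega-\Omega=o_p(1)$. Also $\hat\kappa_4\to_p\kappa_4$, because $|\hat\eta^4-\eta^4|\le C(1+\eta^4)(|\hat a|+|\hat b|)$, where the last factor is bounded with average $o_p(1)$ and $\eta^4$ is integrable. Moreover,
$$
\sum\hat a^2=n(\hat\mu-\mu)'\Omega_1(\hat\mu-\mu),\qquad \sum\hat b^2\ge n(\hat\gamma-\gamma)'J(\hat\gamma-\gamma).
$$
Under the respective hypotheses, this gives consistency of $\hat\mu$ and the stated rate for $\hat\gamma$.

The first-order conditions for an interior $\hat\mu$ and an interior $\hat\sigma$ are, respectively,
$$
\sum\frac{u(\eta-\hat a)}{1+\hat b}=0,\qquad \sum v\,\frac{\eta^2-1-\hat b-2\hat a\eta+\hat a^2}{(1+\hat b)^2}=0.
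$$
By (A8) and Lemma A4, they imply
$$
n\Omega_1(\hat\mu-\mu)=\sum u\eta+O_p(\log n),\qquad n\Omega_2(\hat\sigma-\sigma)=\sum v(\eta^2-1)+O_p(\log n). \tag{A9}
$$
The first equation gives $t_\mu=\Omega_1^{-1/2}S_1+o_p(1)$, and part 1 follows.

Suppose that $J^{-1}=O_p(1)$ and Assumption 4(a) holds. Since $\det\Omega_2=(n^{-1}\sum h^{-2})\det J$ and $\Omega_2$ is bounded, $\Omega_2^{-1}=O_p(1)$. Thus $\hat\sigma$ is consistent and (A9) applies. The $\gamma$-block of $\Omega_2^{-1}$ is $J^{-1}$, so part 1 of Theorem 3.1 gives the limit of $t_\gamma$.

Suppose instead that Assumption 4(b) holds. Put $\tau^2=\sum h^{-2}$ and $M=\sum h^{-1}(\eta^2-1)$. Let $w$ be the $(\gamma,\omega)$-block of $n\Omega_2$, so that
$$
|w|\le C\sum h^{-1}=o_p(\tau_N\sqrt n).
$$
By (A8) and the rate of $\hat\gamma$, $\tau|\hat\omega-\omega|=O_p(\sqrt{\log n})$. So $\hat\omega$ is consistent, and (A9) again applies.

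Stop $M$ before the running sum of $h^{-2}$ exceeds $4^k\tau_N^2$. The stopped sum has $L^2$ norm at most $C2^k\tau_N$. Summing over the events $2^{k-1}\le\tau/\tau_N<2^k$, $k\ge1$, gives $M/\tau^2=O_p(1/\tau_N)$. The $\omega$-row of (A9) then yields
$$
|\hat\omega-\omega|\le O_p(1/\tau_N)+o_p(\sqrt n/\tau_N)\,|\hat\gamma-\gamma|.
$$
Hence $|w(\hat\omega-\omega)|\le o_p(\sqrt n)+o_p(n)|\hat\gamma-\gamma|$. Let $\Omega_\gamma$ and $S_\gamma$ be the $\gamma$-blocks of $\Omega_2$ and $S_2$. Since $\Omega_\gamma\succeq J$, the remaining rows give
$$
\sqrt n(\hat\gamma-\gamma)=\sqrt{\kappa_4-1}\;\Omega_\gamma^{-1}S_\gamma+o_p(1).
$$
Fitted and true volatilities are within constant factors of each other. The Schur correction in $\hat J$ is therefore at most $C(\sum h^{-1})^2/(n\tau^2)=o_p(1)$, and $\hat J=\Omega_\gamma+o_p(1)$. This proves part 2. Part 3 follows from the same expansions, because $\Omega$ is block diagonal. $\square$

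### Proof of Proposition 3.3

*Step 1: neighbouring volatilities are usually comparable.* Let $\mathcal C$ be the set of nodes on the cycles. For $i\in\mathcal C$, let $i^+$ be the node that $i$ follows on its cycle.

For $k=i$ or $k=i^+$, we have $h_{i,t+1}\ge cy_{kt}^2$. Since $\eta$ has a bounded density, the negative part of $\log(h_{i,t+1}/h_{kt})$ has bounded expectation. The map $i\mapsto i^+$ permutes $\mathcal C$. For either choice of $k$, therefore,
$$
\sum_{i\in\mathcal C}\sum_{t=1}^T\log\frac{h_{i,t+1}}{h_{kt}}=\sum_{i\in\mathcal C}\log\frac{h_{i,T+1}}{h_{i1}}.
$$
Bounded initial values give $Eh_{it}\le C^t$, and $h_{it}\ge\underline b$. So the right side has expectation at most $Cn$, and
$$
\sum_{i\in\mathcal C}\sum_{t=1}^TE\left|\log\frac{h_{i,t+1}}{h_{kt}}\right|\le Cn. \tag{A10}
$$
Put $L=(d+1)m$. A *window* is a pair $(i,t)$ with $i\in\mathcal C$ and $1\le t\le T-L$. There are at least $cn$ windows. Let $F_K$ be the event that the $h_{is}$, $t\le s\le t+L$, and the $h_{i^+s}$, $t\le s<t+L$, are all within a factor $K$ of each other. By (A10), the average of $P(F_K^c)$ over windows is at most $C/\log K$.

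*Step 2: the regressors in a window are usually linearly independent.* For $l=1,\dots,d+1$, put $t_l=t+lm$. Let $\tilde v_l$ be $v_{it_l}$ with its first coordinate multiplied by $h_{it}$, and assign lag $m+1$ to that coordinate. Let $\lambda$ be a unit vector determined before time $t_l-m$. We claim that, for small $\rho$,
$$
P(|\lambda'\tilde v_l|\le\rho^{m+2},\ F_K)\le C\sqrt{K\rho}. \tag{A11}
$$
Let $\lambda_{(r)}$ be the largest modulus of a coefficient at lag $r$. Choose the least $r$ with $\lambda_{(r)}\ge\rho^{m+2-r}$, which exists for small $\rho$. Coefficients at smaller lags are below $\rho\lambda_{(r)}$. On the event in (A11), the terms at lags $r$ and above therefore sum to at most $C\rho\lambda_{(r)}$ in modulus.

If $r=m+1$, this is impossible for small $\rho$, because the first coordinate is at least $1/K$. Otherwise take $k=i$ or $k=i^+$, according as $\lambda_{(r)}$ belongs to the own term or the network term. Multiply the inequality by $h_{it_l}\le Kh_{k,t_l-r}$ and use $n_i\le\bar n$. This confines $y_{k,t_l-r}^2/h_{k,t_l-r}$ to an interval of length $CK\rho$. The interval is determined by earlier variables and by the other nodes' innovations at time $t_l-r$. The bounded density of $\eta$ gives (A11).

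Apply (A11) successively, with $\lambda$ orthogonal to $\tilde v_1,\dots,\tilde v_{l-1}$. This bounds the determinant of these $d+1$ vectors away from zero, and the vectors are bounded on $F_K$. Given $\delta_0>0$, choose first $K$ and then $\rho$. We obtain $\delta>0$ such that $\sum_l\tilde v_l\tilde v_l'\succeq\delta I$, except with average probability $\delta_0$.

In a window where this holds,
$$
\sum_l\{(\lambda_0,\lambda_\gamma')v_{it_l}\}^2\ge\delta|\lambda_\gamma|^2\quad\text{for all }(\lambda_0,\lambda_\gamma).
$$
With probability at least $1-2\delta_0$, half of the windows have this property. Each observation is used by at most $d+1$ windows, so $J\succeq c\delta I$. The same argument applies to $\Omega_1$, with $d$ vectors $u_{it_l}$, no intercept coordinate, and $y/\sqrt h$ in place of $y^2/h$.

*Step 3: the explosive case.* Put $\Gamma=\sum_k\gamma_k$. Then $h_{it}/\Gamma$ dominates a convex combination of lagged squares. Symmetry and unimodality give $E|x+\eta|^{-2\rho}\le E|\eta|^{-2\rho}$ for all $x$. By Jensen's inequality, for $t>m$,
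$$
Eh_{it}^{-\rho}\le\Gamma^{-\rho}E|\eta|^{-2\rho}\max_{j,\,1\le r\le m}Eh_{j,t-r}^{-\rho}.
$$
Under the stated condition, the factor is below one for small $\rho$. Since $h_{it}\ge\underline b$, it follows that $E\sum h_{it}^{-1}\le CN$. The first period gives $\sum h_{it}^{-2}\ge cN$. Thus Assumption 4(b) holds with $\tau_N^2=cN$. $\square$

### Proof of Proposition 4.1

Let $\Xi=n^{-1}\sum(Wy_{t-1})_i^2/h_{it}$ be the first entry of $\Omega$. For normal innovations, the likelihood ratio of a shift $\epsilon\lambda$ in $\theta$ has the form (A4), with $(S,\Omega)$ in place of $(\bar S,\bar\Omega)$ and the volatility part of $\lambda$ divided by $\sqrt2$.

If $D_N(\theta)\to0$, every fixed shift of this kind therefore changes $E\Xi$ by $o(1)$. If $D_N^v(\theta)\to0$, the same holds for shifts in $\sigma$. We contradict these conclusions. Constants below are free of $\lambda$ and $\kappa$, and bounds hold for large $N$.

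**Example 1.** Here $\epsilon=T^{-2}$. Take $\alpha_1=2-\lambda T^{-2}$ with $\lambda\ge0$. The cross-sectional mean is $\bar y_t=\sum_{k<t}\pi_k\bar e_{t-k}$, where $\bar e_t=N^{-1}\sum_i\eta_{it}\sqrt{h_{it}}$.

For $\lambda=0$, $\pi_k=k+1$. For $\lambda>0$, $\pi_k=\sin\{(k+1)\varphi\}/\sin\varphi$ with $2\cos\varphi=\alpha_1$, so $|\pi_k|\le\min(k+1,CT/\sqrt\lambda)$.

Put $H=\max_{i,t}\|h_{it}\|_2$. Burkholder's inequality gives
$$
\|\bar y_t\|_4^2\le CHN^{-1}\sum_{k<t}\pi_k^2\le CH.
$$
Since $(Wy)_i=\bar y+(\bar y-y_i)/(N-1)$, also $\|y_{it}\|_4^2\le CH$. Hence $H\le1+CH\sum_k\gamma_k$, and $H\le2$ when $\sum_k\gamma_k$ is small.

For $\lambda>0$, it follows that $E\Xi\le C/\lambda+o(1)$. For $\lambda=0$ and $t\ge T/2$, we have $E\bar y_t^2\ge c$, and the fourth moment bound gives $E|\bar y_t|\ge c$. The inequality $E(X^2/h)\ge(E|X|)^2/Eh$ then gives $E\Xi\ge c$. A large $\lambda$ yields the contradiction.

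**Example 2.** Divide all observations by $N$. This leaves $\Xi$ unchanged and replaces $\omega$ by $N^{-2}$. Take $\phi=1/2-\lambda\sqrt\kappa\,\epsilon$ with $\lambda\ge0$, and note that $\sqrt\kappa\,\epsilon\ge1/N$.

Let $A_t$ and $V_t$ be the averages of $y_{it}$ and $y_{it}^2$ over $G_0$. Let $B_t\pm M_t$ be the averages of $y_{it}$ over $G_\pm$. Initially $(A_0,B_0,M_0,V_0)=(0,0,\sqrt\kappa,1)$. On $G_\pm$ we have $(Wy_t)_i=(A_t+B_t\mp M_t)/2$.

Put $H_t=N^{-1}\sum_iEh_{it}$. The three sequences
$$
A_t,\qquad B_t-\tfrac13(B_{t-1}-A_{t-1}),\qquad M_t-M_{t-1} \tag{A12}
$$
are martingale differences with variances at most $CH_t/N$. Direct calculation gives
$$
E(V_t\mid\text{past})=\omega+(\phi+\psi)V_{t-1}+\tfrac49(1-3/N)^{-2}(V_{t-1}-A_{t-1}^2). \tag{A13}
$$
Thus $EV_t\le C(e^{-\lambda t/N}+1/N)$.

Let $s_t$ be the expected within-group variance, averaged over $G_+$ and $G_-$, and put $M^*=\max_{0\le t\le T}EM_t^2$. Since $\beta^2+\phi/2+\psi\le3/4$,
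$$
s_t\le\tfrac34s_{t-1}+C(\omega+EV_{t-1}+EB_{t-1}^2+M^*).
$$
Also $EB_t^2\le\frac29(EB_{t-1}^2+EV_{t-1})+CH_t/N$ and $H_t\le C(\omega+EV_{t-1}+s_{t-1}+EB_{t-1}^2+M^*)$. These contracting recursions give
$$
H_t\le C(e^{-\lambda t/N}+1/N+M^*).
$$
By (A12),
$$
E(M_t-\sqrt\kappa)^2\le C\{\min(\kappa,1/\lambda)+\kappa M^*\}+o(1).
$$
For small $\kappa$, it follows that $M^*\le C\kappa$.

First take $\lambda=\kappa^{-2}$. Then $E|M_t|\ge\sqrt\kappa/2$, and $H_t\le C\kappa$ for $t\ge T/2$. The average of $|(Wy_t)_i|$ over $G_+\cup G_-$ is at least $|M_t|/2$. By the Cauchy–Schwarz inequality, $E\Xi\ge c$.

Now take $\lambda=0$, and put $V^*=\max_{0\le t\le T}\|V_t\|_2$. For $i\in G_0$,
$$
\|y_{it}\|_4\le\big(\tfrac23+3^{1/4}\sqrt\psi\big)\|y_{i,t-1}\|_4+C\sqrt{V^*}.
$$
The coefficient is below one, so $\|y_{it}\|_4^2\le CV^*$. Conditional independence then gives $\|A_t^2\|_2\le CV^*/N$ and $\|V_t-E(V_t\mid\text{past})\|_2\le CV^*/\sqrt N$.

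Summing (A13) yields $\|V_t-1\|_2\le CV^*\sqrt\kappa$. For small $\kappa$, therefore, $V^*\le2$ and $P(V_t<1/2)\le C\kappa$. Every node has $h_{it}\ge cV_{t-1}$. By (A12), the average of $E(Wy_t)_i^2$ is at most $C\kappa+o(1)$. Since the summands of $\Xi$ are bounded, $E\Xi\le C\kappa+o(1)$. For small $\kappa$, this is below the lower bound obtained at $\lambda=\kappa^{-2}$. $\square$
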